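\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\bpi}{\bar\pi}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Short Proofs for the Infinite Group Problem]
{Short Proofs of Two Extremality Theorems\\ for the Infinite Group Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In their survey \emph{Light on the Infinite Group Relaxation}, Basu, Hildebrand
and K\"oppe prove an oversampling theorem: for a continuous piecewise linear
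minimal function with breakpoints in $\frac1q\Z$ and any $m\geq3$, being a facet,
being extreme, and having an extreme restriction to $\frac1{mq}\Z$ are
equivalent. We give a short proof that needs neither the Interval Lemma nor a
description of the perturbation space. It applies the finite extremality
condition to the second differences of a perturbation. We also give a short proof
of the survey's main multi-row result, the $(k+1)$-Slope Theorem, without the
Knaster--Kuratowski--Mazurkiewicz Lemma. The only result quoted from the
literature is Gomory and Johnson's characterization of minimal functions.
\end{abstract}

\maketitle

\section{Introduction}

Gomory and Johnson \cite{GJ1,GJ2} showed that cutting planes for general integer
programs can be read off from the valid functions of one infinite-dimensional
relaxation, the \emph{infinite group problem}. The strongest of these functions
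are the \emph{extreme functions} and the \emph{facets}. It is easy to recognize a
piecewise linear function as minimal, and much harder to recognize it as extreme.

The survey of Basu, Hildebrand and K\"oppe \cite{survey} contains two general
criteria. Its principal new theorem \cite[Theorem~8.6]{survey}, which we call the
\emph{oversampling theorem}, reduces the one-row problem with rational
breakpoints to a single finite group problem. Its central result for $k$ rows is
the \emph{$(k+1)$-Slope Theorem} \cite[Theorem~5.1]{survey}, due to Basu,
Hildebrand, K\"oppe and Molinaro \cite{BHKM}. We prove both in full, as
Theorems~\ref{thm:oversampling} and~\ref{thm:slope}.

\subsection{Approaches to proving extremality}
The earlier proofs of both theorems first use a form of the Interval Lemma
\cite{tspace} to find regions on which every perturbation of the given function
$\pi$ is affine. They then analyze the freedom that remains. We shorten this
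route as follows.

\begin{enumerate}
\item \textbf{Oversampling.}
The proof in \cite{survey} rests on the Facet Theorem, a decomposition of
perturbations, a two-dimensional polyhedral complex, and the convex additivity
domain lemma \cite[Theorem~2.12, Lemmas~3.14 and~3.12, Theorem~4.8]{survey}. With
these it describes the perturbation space by covered intervals, translations and
reflections. Finally it copies the values of a perturbation $\bpi$ from one orbit
of these maps to the finite grid.

We keep the idea of copying, but we copy \emph{second differences} of $\bpi$.
These satisfy the equations of the finite problem for purely algebraic reasons,
so no preparation is needed. Extremality for the finite problem makes them vanish,
and this gives $\sup|\bpi|\leq\frac12\sup|\bpi|$.

\item \textbf{Functions with $k+1$ slopes.}
The proof in \cite{BHKM} shows that a competing function is piecewise linear,
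finds $k+1$ special directions with the Knaster--Kuratowski--Mazurkiewicz (KKM)
Lemma, and shows that a linear system in $k(k+1)$ unknowns has a unique solution.

We use instead that a small sublevel set of $\pi$ at the origin is a
\emph{simplex}. Its vertices are the special directions, and the linear system is
replaced by the fact that an affine function can take any prescribed values at the
vertices of a simplex.
\end{enumerate}
To our knowledge these two arguments have not appeared before. Ingredients taken
from earlier work are credited where they are used.

\subsection{Outline of the paper}
Section~\ref{sec:basic} gives the definitions and two elementary facts.
Section~\ref{sec:oversampling} proves the oversampling theorem, and
Section~\ref{sec:slope} proves the $(k+1)$-Slope Theorem. These last two sections
are independent of each other.

\section{The Infinite Group Problem}\label{sec:basic}

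\subsection{Minimal functions, extreme functions and facets}
Let $S\subseteq G$ be subgroups of $\R^k$ and let $f\in G\setminus S$. A
\emph{solution} of the group problem $R_f(G,S)$ is a finite list
$(r^1,\dots,r^n)$ of elements of $G$, with repetitions allowed, whose sum lies in
$f+S$. (In \cite{survey} a solution is recorded by its multiplicities.) Its
\emph{cost} under $\pi\colon G\to\R$ is $\pi(r^1)+\dots+\pi(r^n)$.

A function $\pi$ is \emph{valid} if $\pi\geq0$ and every solution has cost at
least~$1$. Solutions of cost exactly $1$ are \emph{tight}, and $P(\pi)$ is the set
of tight solutions. A valid function $\pi$ is
\begin{itemize}
\item \emph{minimal} if $\pi'=\pi$ for every valid $\pi'\leq\pi$;
\item \emph{extreme} if $\pi^1=\pi^2=\pi$ for all valid $\pi^1,\pi^2$ with
  $\pi=\frac12(\pi^1+\pi^2)$;
\item a \emph{facet} if $\pi'=\pi$ for every valid $\pi'$ with
  $P(\pi)\subseteq P(\pi')$.
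\end{itemize}
Every facet is extreme. Indeed, if $\pi=\frac12(\pi^1+\pi^2)$ with $\pi^1,\pi^2$
valid, then a solution that is tight for $\pi$ must be tight for both $\pi^1$ and
$\pi^2$.

The following classical theorem serves only to unpack the hypothesis of
minimality.

\begin{theorem}[Gomory and Johnson \cite{GJ1}; see {\cite[Theorem~5.4]{CCZ}}]
\label{thm:minimal}
Let $\pi$ be minimal for $R_f(\R^k,\Z^k)$. Then $\pi(0)=0$, and $\pi$ is periodic
modulo $\Z^k$, subadditive \textup(that is, $\pi(x+y)\leq\pi(x)+\pi(y)$\textup),
and symmetric \textup(that is, $\pi(x)+\pi(f-x)=1$\textup).
\end{theorem}

\subsection{Perturbation functions}
A \emph{triple} is a solution with three entries. Write
$\Delta\theta(x,y)=\theta(x)+\theta(y)-\theta(x+y)$. For any symmetric
function~$\theta$,
\begin{equation}\label{eq:triple}
  \text{the triple $(x,\,y,\,f-x-y)$ has cost } 1+\Delta\theta(x,y).
\end{equation}

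\begin{definition}
A \emph{perturbation} of a valid function $\pi\colon G\to\R$ is a function
$\bpi\colon G\to\R$ such that $\bpi(0)=0$ and $\bpi(x)+\bpi(y)+\bpi(z)=0$ for
every tight triple $(x,y,z)$ of $\pi$.
\end{definition}

The next lemma is the elementary part of the Facet Theorem of
\cite{tspace,BHKM}.

\begin{lemma}\label{lem:competitor}
Let $\pi$ be minimal for $R_f(\R^k,\Z^k)$, and let $\pi'$ be valid with
$P(\pi)\subseteq P(\pi')$. Then:
\begin{enumerate}[\rm(i)]
\item $0\leq\pi'\leq1$, $\pi'(f)=1$, and $\pi'-\pi$ is a bounded perturbation
  of~$\pi$;
\item $\pi'$ is subadditive, and $\Delta\pi'(x,y)=0$ whenever $\Delta\pi(x,y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The solutions $(f)$, $(f,0)$ and $(x,f-x)$ are tight for $\pi$, hence for $\pi'$.
Thus $\pi'(f)=1$, $\pi'(0)=0$, and $\pi'$ is symmetric. Nonnegative symmetric
functions take values in $[0,1]$, and every tight triple of $\pi$ is tight for
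$\pi'$, so (i) holds. Part (ii) follows from \eqref{eq:triple}, applied to $\pi$
and $\pi'$.
\end{proof}

In place of the Interval Lemma we need only the following observation, which is
familiar from the study of bounded solutions of Cauchy's equation.

\begin{observation}[Doubling]\label{obs:doubling}
Let $\gamma\colon X\to\R$ be bounded. If for every $x\in X$ there is $x'\in X$
with $|\gamma(x')|=2|\gamma(x)|$, then $\gamma\equiv0$, because
$\sup|\gamma|\leq\frac12\sup|\gamma|$.
\end{observation}

\section{Restriction and interpolation in the one-row problem}
\label{sec:oversampling}

Gomory and Johnson \cite{GJ1} showed that extremality passes to the restriction to
a grid containing $f$ and the breakpoints. Dey, Richard, Li and Miller
\cite{DRLM} obtained a converse that uses all the grids $\frac1{2^nq}\Z$, and
Basu, Hildebrand and K\"oppe \cite{equi1} showed that $\frac1{4q}\Z$ suffices. The
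theorem below extends this to every factor $m\geq3$ and to facets. K\"oppe and
Zhou \cite{KZ} later proved the equivalence of (1) and (2) for arbitrary
breakpoints, using the Interval Lemma and a Lipschitz estimate. Two-row versions
of the theory are developed in \cite{equi3,equi4}.

\begin{theorem}[Oversampling theorem {\cite[Theorem~8.6]{survey}}]
\label{thm:oversampling}
Let $q\in\N$, $f\in\frac1q\Z\setminus\Z$, and let $m\geq3$ be an integer. For a
minimal valid function $\pi$ of $R_f(\R,\Z)$ that is continuous piecewise linear
with breakpoints in $\frac1q\Z$, the following conditions are equivalent:
\begin{enumerate}
\item $\pi$ is a facet for $R_f(\R,\Z)$;
\item $\pi$ is extreme for $R_f(\R,\Z)$;
\item the restriction of $\pi$ to $\frac1{mq}\Z$ is extreme for
  $R_f(\frac1{mq}\Z,\Z)$.
\end{enumerate}
\end{theorem}

For the rest of this section we rescale the real line by the factor $q$. Thus
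\[
  S=q\Z,\qquad G=\tfrac1m\Z,\qquad f\in\Z,\qquad
  \pi\text{ is affine on $[n,n+1]$ for all $n\in\Z$},
\]
and the two problems are $R_f(\R,S)$ and $R_f(G,S)$. The restriction $\pi|_G$ is
valid, and its tight triples are the tight triples of $\pi$ with entries in~$G$.

\subsection{The finite group problem}
The two lemmas of this subsection are known; compare \cite{GJ1} and
\cite[Theorems~8.1 and~8.3]{survey}. We prove the first by the pairwise rounding
device known as pipage rounding \cite{AS}.

\begin{lemma}\label{lem:interpolation}
If $\theta$ is valid for $R_f(G,S)$, then its linear interpolation
$\hat\theta\colon\R\to\R$ is valid for $R_f(\R,S)$.
\end{lemma}

\begin{proof}
Clearly $\hat\theta\geq0$. If a solution has an entry $x\notin G$, then it has a
second entry $y\notin G$, since its sum lies in $G$. Replace them by $x+s$ and
$y-s$. The cost is affine in $s$ until one of the two entries reaches~$G$, so we
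can move to such a point in a direction in which the cost does not increase.
Repeating this, we reach a solution with all entries in $G$, whose cost is at
least~$1$.
\end{proof}

\begin{lemma}\label{lem:finite}
If $\pi|_G$ is extreme, then every perturbation $h\colon G\to\R$ of $\pi|_G$ is
zero.
\end{lemma}

\begin{proof}
For $x\in G$ and $w\in S$ the triple $(x+w,\,f-x,\,0)$ is tight, so
$h(x+w)=-h(f-x)$. Hence, for any $\epsilon>0$, both functions
$\theta=\pi|_G\pm\epsilon h$ are periodic, symmetric, and zero at~$0$. There are
only finitely many triples modulo $S$, so for small $\epsilon$ every triple has
cost at least $1$ under $\theta$. By \eqref{eq:triple}, $\theta$ is then
subadditive. Therefore every solution has cost at least $\theta(f)=1$, and
$mq\,\theta(x)\geq\theta(mq\,x)=0$ for all $x\in G$. So both functions are valid,
and extremality gives $h=0$.
\end{proof}

\subsection{Second differences of a perturbation}
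The main step is the following construction.

\begin{lemma}\label{lem:second}
Let $\bpi\colon\R\to\R$ be a perturbation of $\pi$ that vanishes on $\Z$, and let
$0\leq t\leq\frac12$. Define $h\colon G\to\R$ by
\begin{equation}\label{eq:h}
  h\bigl(n+\tfrac{\sigma}{m}\bigr)=2\bpi(n+\sigma t)-\bpi(n+2\sigma t)
  \qquad\text{for } n\in\Z,\ \sigma\in\{1,-1\},
\end{equation}
and $h=0$ at all other points of $G$. Then $h$ is a perturbation of $\pi|_G$.
\end{lemma}

\begin{proof}
Since $m\geq3$, the points $n+\frac\sigma m$ are distinct and not integers. So $h$
is well defined and vanishes on~$\Z$. Let $(x,y,z)$ be a tight triple with entries
in $G$; its sum is an integer. We show that $h(x)+h(y)+h(z)=0$. In both cases
below we use that an affine function on a segment or triangle is constant if it
attains its minimum at an interior point.

\smallskip
\noindent\emph{Case 1. Some entry, say $z$, is an integer.}
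Then $h(z)=0$ and $x+y\in\Z$. So either $h(x)=h(y)=0$ by definition, or
$x=a+\frac\sigma m$ and $y=b-\frac\sigma m$ with $a,b\in\Z$ and $\sigma=\pm1$. In
the latter situation consider the triples
\[
  (a+\sigma s,\ b-\sigma s,\ z),\qquad 0\leq s\leq1.
\]
Their cost under $\pi$ is affine in $s$, at least $1$, and equal to $1$ at
$s=\frac1m$. So they are all tight, and $\bpi(a+\sigma s)=-\bpi(b-\sigma s)$.
Taking $s=t$ and $s=2t$ gives $h(x)=-h(y)$.

\smallskip
\noindent\emph{Case 2. No entry is an integer.}
The fractional parts of $x,y,z$ add up to $1$ or $2$. Round all three entries down
if the sum is $1$, and up if it is $2$. This gives $a,b,c\in\Z$ and $\sigma=\pm1$
such that $(x,y,z)$ is one of the triples
\[
  (a+\sigma\xi,\ b+\sigma\eta,\ c+\sigma\zeta),\qquad
  \xi,\eta,\zeta\geq0,\quad \xi+\eta+\zeta=1,
\]
with all three parameters positive. The cost is affine on this triangle, so again
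all of these triples are tight. Comparing the equations for $\bpi$ at two pairs of
parameter values, we get
\begin{align*}
  \bpi(a+\sigma t)&=\bpi(b+\sigma t)
    &&\text{from $(t,0,1-t)$ and $(0,t,1-t)$},\\
  \bpi(a+2\sigma t)&=\bpi(a+\sigma t)+\bpi(b+\sigma t)
    &&\text{from $(2t,0,1-2t)$ and $(t,t,1-2t)$}.
\end{align*}
Hence $h(a+\frac\sigma m)=0$. The parameters of $(x,y,z)$ are positive multiples
of $\frac1m$, so $x=a+\sigma\xi$ with $\frac1m\leq\xi\leq1-\frac2m$. Thus either
$x=a+\frac\sigma m$, or $x$ is not of the form in \eqref{eq:h}. In both cases
$h(x)=0$. By symmetry, $h(y)=h(z)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oversampling}]
We saw $1\Rightarrow2$ in Section~\ref{sec:basic}.

$2\Rightarrow3$. Suppose $\pi|_G=\frac12(\theta^1+\theta^2)$ with
$\theta^1,\theta^2$ valid. Since $\pi$ is the interpolation of $\pi|_G$, we have
$\pi=\frac12(\hat\theta^1+\hat\theta^2)$. By Lemma~\ref{lem:interpolation} and
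extremality, $\hat\theta^1=\hat\theta^2=\pi$, so $\theta^1=\theta^2=\pi|_G$.

$3\Rightarrow1$. Let $\pi'$ be valid with $P(\pi)\subseteq P(\pi')$. By
Lemma~\ref{lem:competitor}\,(i), $\bpi=\pi'-\pi$ is a bounded perturbation of
$\pi$. Its restriction to $G$ is zero by Lemma~\ref{lem:finite}, so
Lemma~\ref{lem:second} applies. By Lemma~\ref{lem:finite} again, the function
\eqref{eq:h} is zero for every $t\in[0,\frac12]$. In other words,
\[
  \bpi(n+2s)=2\,\bpi(n+s)\qquad\text{for all $n\in\Z$ and $|s|\leq\tfrac12$.}
\]
Every real number has the form $n+s$. By Observation~\ref{obs:doubling},
$\bpi\equiv0$, that is, $\pi'=\pi$.
\end{proof}

\begin{remark}
The hypothesis $m\geq3$ is what keeps the points $n+\frac1m$ apart from the points
$n'-\frac1m$ in \eqref{eq:h}. An example of K\"oppe and Zhou shows that the
theorem fails for $m=2$; see \cite[Proposition~8.7]{survey}.
\end{remark}

\section{The $(k+1)$-Slope Theorem}\label{sec:slope}

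We call $\pi\colon\R^k\to\R$ \emph{continuous piecewise linear} if $\R^k$ is the
union of a locally finite family of full-dimensional polyhedra, the \emph{cells},
on each of which $\pi$ is affine. The gradients of $\pi$ on the cells are its
\emph{slopes}. The function is \emph{genuinely $k$-dimensional} if it does not
factor through a linear map $\R^k\to\R^{k-1}$.

For $k=1$ the following result is the 2-Slope Theorem of Gomory and Johnson
\cite{GJ2,tspace}. Cornu\'ejols and Molinaro \cite{CM} treated $k=2$.

\begin{theorem}[\cite{BHKM}; {\cite[Theorem~5.1]{survey}}]\label{thm:slope}
Suppose that a minimal valid function $\pi$ for $R_f(\R^k,\Z^k)$ is continuous
piecewise linear, is genuinely $k$-dimensional, and has at most $k+1$ slopes. Then
it has exactly $k+1$ slopes and is a facet. In particular, it is extreme.
\end{theorem}

Let $g^1,\dots,g^n$, where $n\leq k+1$, be the distinct slopes of $\pi$, and put
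\[
  \psi(u)=\max_{i}\ g^i\cdot u .
\]
We first identify $\pi$ near the origin. We then show that any competing function
$\pi'$ has the form $\pi'(x)=\lambda\pi(x)+c\cdot x$, first on a simplex around
the origin and then everywhere.

\subsection{The simplex at the origin}
The passage from a subadditive function to a sublinear one at the origin goes back
to Gomory and Johnson \cite{GJ1,Johnson}, and Lebair and Basu \cite{LB} use the
gauge of a simplex to construct functions with $k+1$ slopes. The positivity
statement in the proof below corresponds to \cite[Lemmas~17 and~18]{BHKM}, where
it is derived from Dirichlet's approximation theorem.

\begin{lemma}\label{lem:simplex}
We have $n=k+1$. For small $\epsilon>0$, the set
$K=\{\,u\mid\psi(u)\leq\epsilon\,\}$ is a simplex with $0$ in its interior, each
inequality $g^i\cdot u\leq\epsilon$ defines a facet of $K$, and $\pi=\psi$ on~$K$.
\end{lemma}

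\begin{proof}
Choose $x^i$ in the interior of a cell with slope $g^i$. For small $u$,
subadditivity gives
\[
  g^i\cdot u=\pi(x^i+u)-\pi(x^i)\leq\pi(u)\qquad\text{for all } i.
\]
By local finiteness, a small $u$ lies in a cell containing $0$, so equality holds
for some $i$. Thus $\pi=\psi$ near~$0$.

Suppose that $\psi(u)\leq0$ for some $u\neq0$. For small $t\geq0$ and all $x$ we
then have $\pi(x+tu)\leq\pi(x)+t\psi(u)\leq\pi(x)$. The two outer terms are
continuous periodic functions of $x$ with the same integral over $[0,1]^k$, so
they are equal. Hence $\pi$ is constant on all lines parallel to $u$, and is not
genuinely $k$-dimensional.

So $\psi>0$ away from $0$. Therefore $K$ is a polytope with $0$ in its interior,
and it shrinks to $\{0\}$ as $\epsilon\to0$. A $k$-dimensional polytope defined by
at most $k+1$ inequalities is a simplex, and needs all $k+1$ of them.
\end{proof}

Let $r^1,\dots,r^{k+1}$ be the vertices of $K$, with $r^i$ opposite to the facet
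$g^i\cdot u=\epsilon$. Then $\pi(r^j)=\epsilon$ for all $j$. Moreover, $K$ is the
union of the full-dimensional simplices
\[
  K_i=\conv\bigl(\{0\}\cup\{\,r^j\mid j\neq i\,\}\bigr),
  \qquad\text{and}\qquad \pi(u)=g^i\cdot u\quad\text{for } u\in K_i .
\]

\subsection{Proof of Theorem~\ref{thm:slope}}
The additivity relations used in Steps 2 and 3, and the continuity argument, are
those of \cite[Section~3.1]{BHKM}. Because of Step 1, we only have to propagate
the value zero.

\begin{proof}
Let $\pi'$ be valid with $P(\pi)\subseteq P(\pi')$. We show that $\pi'=\pi$.

\smallskip
\noindent\emph{Step 1. Interpolate at the vertices.}
Choose $\lambda\in\R$ and $c\in\R^k$ such that the affine function
$u\mapsto\lambda\epsilon+c\cdot u$ agrees with $\pi'$ at the vertices of $K$. Then
\[
  \gamma(x)=\pi'(x)-\lambda\pi(x)-c\cdot x
\]
vanishes at $r^1,\dots,r^{k+1}$. By Lemma~\ref{lem:competitor}, $\gamma$ is
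bounded on $K$, and
\begin{equation}\label{eq:additive}
  \gamma(x+y)=\gamma(x)+\gamma(y)\qquad\text{whenever }\Delta\pi(x,y)=0 .
\end{equation}

\smallskip
\noindent\emph{Step 2. The function $\gamma$ vanishes on $K$.}
Since $\pi$ is linear on $K_i$, equation \eqref{eq:additive} applies whenever
$x,y,x+y\in K_i$. In particular, for $0\leq s\leq\frac12$,
\[
  \gamma(2s\,r^j)=2\gamma(s\,r^j)\qquad\text{and}\qquad
  \gamma\bigl((1-s)\,r^j\bigr)=-\gamma(s\,r^j).
\]
By Observation~\ref{obs:doubling}, $\gamma$ vanishes on each segment $[0,r^j]$.
Every point of $K_i$ is a sum $\sum_{j\neq i}s_jr^j$ whose terms lie on these
segments and whose partial sums lie in $K_i$. So $\gamma$ vanishes on every $K_i$.

It follows that $\pi'(u)\to0$ as $u\to0$. Subadditivity gives
$|\pi'(x+u)-\pi'(x)|\leq\max\{\pi'(u),\pi'(-u)\}$, so $\pi'$ and $\gamma$ are
continuous.

\smallskip
\noindent\emph{Step 3. The function $\gamma$ is constant on each cell.}
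Let $C$ be a cell with slope $g^i$. If $u\in K_i$ and $x,x+u\in C$, then
$\pi(x+u)-\pi(x)=g^i\cdot u=\pi(u)$. By \eqref{eq:additive} and Step~2,
$\gamma(x+u)=\gamma(x)$.

Now let $x$ be an interior point of $C$, and choose $0<\delta\leq1$ such that the
neighborhood $x+\delta(K_i-K_i)$ of $x$ lies in $C$. For $y=x+u-v$ with
$u,v\in\delta K_i$, the point $x+u=y+v$ lies in $C$, so
$\gamma(x)=\gamma(x+u)=\gamma(y)$. Thus $\gamma$ is locally constant on the
interior of $C$, and by continuity it is constant on~$C$.

\smallskip
\noindent\emph{Step 4. Conclusion.}
A segment $[0,x]$ meets finitely many cells, so the continuous function $\gamma$
takes finitely many values on it. Hence $\gamma(x)=\gamma(0)=0$, that is,
$\pi'(x)=\lambda\pi(x)+c\cdot x$ for all $x$. Since $\pi$ and $\pi'$ are bounded,
$c=0$. Since $\pi(f)=\pi'(f)=1$, we get $\lambda=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS}
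A.~A. Ageev and M.~I. Sviridenko, \emph{Pipage rounding: a new method of
constructing algorithms with proven performance guarantee}, J. Comb. Optim.
\textbf{8} (2004), 307--328.

\bibitem{equi1}
A.~Basu, R.~Hildebrand, and M.~K\"oppe, \emph{Equivariant perturbation in Gomory
and Johnson's infinite group problem. I. The one-dimensional case}, Math. Oper.
Res. \textbf{40} (2015), 105--129; arXiv:1206.2079.

\bibitem{equi3}
A.~Basu, R.~Hildebrand, and M.~K\"oppe, \emph{Equivariant perturbation in Gomory
and Johnson's infinite group problem. III. Foundations for the $k$-dimensional
case with applications to $k=2$}, arXiv:1403.4628.

\bibitem{survey}
A.~Basu, R.~Hildebrand, and M.~K\"oppe, \emph{Light on the infinite group
relaxation}, arXiv:1410.8584.

\bibitem{BHKM}
A.~Basu, R.~Hildebrand, M.~K\"oppe, and M.~Molinaro, \emph{A $(k+1)$-slope theorem
for the $k$-dimensional infinite group relaxation}, SIAM J. Optim. \textbf{23}
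(2013), 1021--1040. Numbering as in arXiv:1109.4184.

\bibitem{CCZ}
M.~Conforti, G.~Cornu\'ejols, and G.~Zambelli, \emph{Corner polyhedron and
intersection cuts}, Surv. Oper. Res. Manag. Sci. \textbf{16} (2011), 105--120.

\bibitem{CM}
G.~Cornu\'ejols and M.~Molinaro, \emph{A 3-slope theorem for the infinite
relaxation in the plane}, Math. Program. \textbf{142} (2013), 83--105.

\bibitem{DRLM}
S.~S. Dey, J.-P.~P. Richard, Y.~Li, and L.~A. Miller, \emph{On the extreme
inequalities of infinite group problems}, Math. Program. \textbf{121} (2010),
145--170.

\bibitem{GJ1}
R.~E. Gomory and E.~L. Johnson, \emph{Some continuous functions related to corner
polyhedra, I}, Math. Program. \textbf{3} (1972), 23--85.

\bibitem{GJ2}
R.~E. Gomory and E.~L. Johnson, \emph{Some continuous functions related to corner
polyhedra, II}, Math. Program. \textbf{3} (1972), 359--389.

\bibitem{tspace}
R.~E. Gomory and E.~L. Johnson, \emph{T-space and cutting planes}, Math. Program.
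\textbf{96} (2003), 341--375.

\bibitem{equi4}
R.~Hildebrand, M.~K\"oppe, and L.~Xu, \emph{Equivariant perturbation in Gomory and
Johnson's infinite group problem. IV. The general unimodular two-dimensional
case}, arXiv:2501.05582.

\bibitem{Johnson}
E.~L. Johnson, \emph{On the group problem for mixed integer programming}, Math.
Program. Study \textbf{2} (1974), 137--179.

\bibitem{KZ}
M.~K\"oppe and Y.~Zhou, \emph{Facets, weak facets, and extreme functions of the
Gomory--Johnson infinite group problem}, arXiv:1911.06199.

\bibitem{LB}
T.~M. Lebair and A.~Basu, \emph{Approximation of minimal functions by extreme
functions}, arXiv:1708.04344.

\end{thebibliography}

\end{document}
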